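\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\relint}{int}
\DeclareMathOperator*{\maximize}{maximize}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\mtx}[1]{\bm{#1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\gkkt}[1]{\mathrm{g}\mathcal{KKT}(#1)}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the Reduction Theorem for Generalized KKT Points\\
of the Motzkin-Straus Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical theorem of Motzkin and Straus recovers the clique number of a graph
from a quadratic program on the standard simplex. Beretta, Torcinovich and
Pelillo studied the generalized Karush-Kuhn-Tucker (KKT) points of a parametric
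form of this program. They proved that the barycentric coordinates of such a
point form a KKT point of a reduced program built from edge densities, and that
the converse holds for equitable partitions. In this paper, we obtain both
implications from one short argument that needs no lemmas: the reduced objective
is the original one after a linear substitution, so the chain rule applies. The
argument also gives a necessary and sufficient condition for partitions that are
not equitable. Finally, we give direct proofs of the same authors' theorems on
automorphisms and on generalized stars.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $G$ be a graph on $n$ nodes with adjacency matrix $\mtx{A}$ and clique number
$\omega(G)$. By a 1965 theorem of T.~S.~Motzkin and E.~G.~Straus \cite{MS}, the
quadratic program
\begin{equation*}
  \maximize_{\vec{x}\in\Delta_n}\quad \vec{x}^\top\mtx{A}\vec{x}
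\end{equation*}
over the standard simplex $\Delta_n$ has value $1-\omega(G)^{-1}$. Its maximizers
need not be supported on cliques. Bomze \cite{Bomze} removed this defect by
adding $\frac12\mtx{I}$ to $\mtx{A}$, and the family of programs with matrix
$\mtx{A}+c\mtx{I}$ was then used in clique heuristics \cite{BBPR}.

Beretta, Torcinovich and Pelillo \cite{BTP} turned from the maximizers of these
programs to their generalized Karush-Kuhn-Tucker (KKT) points. Their central
result, which we call the \emph{reduction theorem}, concerns a point $\vec{x}$
whose support is split into $k$ classes, with $\vec{x}$ constant on each. If
$\vec{x}$ is a generalized KKT point, then the total weights of the classes form
a KKT point of a program in $k$ variables defined by edge densities
\cite[Theorem~3]{BTP}. If the partition is equitable, then the converse holds too
\cite[Theorem~4]{BTP}. Their proof, the only one we know of, is elementary. It
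rewrites both $\mtx{A}\vec{x}$ and equitability in terms of densities between a
node and a class, and then makes one computation for each implication.

Reductions along a partition are familiar in other settings. Compressing
$\mtx{A}$ by the characteristic matrix of a partition is a standard device in
spectral graph theory \cite{Haemers,GR}. Palais's principle of symmetric
criticality \cite{Palais} lifts critical points from the fixed set of a group of
isometries, because the gradient of an invariant function is tangent to that set.
Equitable partitions have been used to shrink linear programs \cite{GKMS} and
convex quadratic programs \cite{MKK}. Closest to our viewpoint, Zhu and Chen
\cite[Sect.~3.1]{ZC} reduce differentiable convex programs by substituting one
variable for each class, assuming that partial derivatives agree within classes.
The theorems in \cite{GKMS,MKK,ZC} concern optima of convex programs, whereas the
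points considered here may be saddles. We borrow ideas from all these works, but
none of their results.

In this paper, we observe that the edge density program is itself the outcome of
such a substitution, and that this leaves very little to prove. After recalling
the definitions, we prove the reduction theorem in Sect.~\ref{sec:reduced}, in a
form that is an equivalence even when the partition is not equitable. In
Sects.~\ref{sec:sym} and~\ref{sec:stars} we shorten the proofs of two further
theorems of \cite{BTP}, on automorphisms and on generalized stars. The three
proofs are independent of each other.

\section{Notation}\label{sec:notation}
Throughout, $G=(V,E)$ is a simple undirected graph on $V=[n]=\{1,\dots,n\}$,
its adjacency matrix is $\mtx{A}=[a_{ij}]$, and $c$ is an arbitrary real number.
We write $\vec{1}$ for an all-ones vector and $\mtx{I}$ for an identity matrix.
We set $\supp(\vec{x})=\{i: x_i\neq0\}$ and
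\[
  \Delta_n=\{\vec{x}\in\bbR^n:\vec{x}\geq\vec{0},\ \vec{1}^\top\vec{x}=1\},
  \qquad
  \relint\Delta_n=\{\vec{x}\in\Delta_n:\supp(\vec{x})=[n]\}.
\]
For a non-empty $S\subseteq V$, the symbols $G[S]$ and $\mtx{A}[S,S]$ stand for
the induced subgraph and its adjacency matrix. The \emph{characteristic vector}
$\vec{x}^S$ has entries $1/|S|$ on $S$ and $0$ elsewhere. A vector is
\emph{constant on $S$} if its entries indexed by $S$ are all equal.

\section{Generalized KKT Points}\label{sec:gkkt}
The parametric Motzkin-Straus program is
\begin{equation}\label{prog:ms}
  \maximize_{\vec{x}\in\Delta_n}\quad
  f_c(\vec{x})=\vec{x}^\top(\mtx{A}+c\mtx{I})\vec{x}.
\end{equation}

\begin{definition}\label{def:gkkt}
A point $\vec{x}\in\Delta_n$ is a \emph{generalized KKT point} for
Program~\eqref{prog:ms}, written $\vec{x}\in\gkkt{c}$, if there are
$\mu_0\in\bbR$ and $\vec{\mu}\in\bbR^n$ with
\[
  \nabla f_c(\vec{x})+\mu_0\vec{1}+\vec{\mu}=\vec{0}
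  \qquad\text{and}\qquad \mu_ix_i=0\quad\text{for every } i\in V.
\]
It is a \emph{KKT point} if, in addition, one can take $\vec{\mu}\geq\vec{0}$.
\end{definition}

This is \cite[Definition~1]{BTP}. For a generalized KKT point, $\mu_i$ must vanish
on the support and is unrestricted elsewhere. The definition therefore says that
\begin{equation}\label{eq:first-order}
  \vec{x}\in\gkkt{c}
  \iff
  \nabla f_c(\vec{x})=2\mtx{A}\vec{x}+2c\vec{x}
  \text{ is constant on }\supp(\vec{x}).
\end{equation}

\section{Reduced Programs and Equitable Partitions}\label{sec:reduced}
Let $\vec{x}\in\Delta_n$, and let $\mathcal{P}=\{V_1,\dots,V_k\}$ be a partition
of $\supp(\vec{x})$, with its classes listed in any order. We recall the terms in
which the reduction theorem is stated.

\begin{definition}\label{def:bary}
The partition $\mathcal{P}$ \emph{separates distinct values} of $\vec{x}$ if
$\vec{x}$ is constant on each class. In that case
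$\vec{x}=\sum_\ell y_\ell\,\vec{x}^{V_\ell}$, where $y_\ell=\sum_{i\in V_\ell}x_i$,
and $\vec{y}\in\relint\Delta_k$ is the vector of \emph{barycentric coordinates}
of $\vec{x}$.
\end{definition}

\begin{definition}\label{def:equitable}
The partition $\mathcal{P}$ is \emph{equitable} for $G[\supp(\vec{x})]$ if, for
all $\ell,m\in[k]$, all nodes of $V_\ell$ have the same number $r_{\ell m}$ of
neighbors in $V_m$.
\end{definition}

\begin{definition}\label{def:reduced}
The \emph{edge density matrix} $\mtx{D}\in\bbR^{k\times k}$ has entries
\[
  d_{\ell m}=\frac{1}{|V_\ell|\,|V_m|}\sum_{i\in V_\ell}\sum_{j\in V_m}a_{ij}.
\]
With $\mtx{\Lambda}=\diag(|V_1|,\dots,|V_k|)$, the \emph{reduced program} is
\begin{equation}\label{prog:reduced}
  \maximize_{\vec{z}\in\relint\Delta_k}\quad
  g_c(\vec{z})=\vec{z}^\top(\mtx{D}+c\mtx{\Lambda}^{-1})\vec{z}.
\end{equation}
\end{definition}

The only active constraint in Program~\eqref{prog:reduced} is
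$\vec{1}^\top\vec{z}=1$, so its KKT points are the feasible points at which the
$k$ partial derivatives of $g_c$ are equal.

\begin{theorem}\label{thm:main}
Let $\vec{x}\in\Delta_n$, let $\mathcal{P}=\{V_1,\dots,V_k\}$ be a partition of
$\supp(\vec{x})$ that separates distinct values of $\vec{x}$, and let $\vec{y}$ be
the vector of barycentric coordinates. Consider the properties:
\begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=*]
  \item\label{R1} $\vec{y}$ is a KKT point for Program~\eqref{prog:reduced};
  \item\label{R2} $\mtx{A}\vec{x}$ is constant on each class of $\mathcal{P}$.
\end{enumerate}
Then:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
  \item\label{i:general} $\vec{x}\in\gkkt{c}$ if and only if \ref{R1} and
        \ref{R2} both hold;
  \item\label{i:equitable} If $\mathcal{P}$ is equitable for $G[\supp(\vec{x})]$,
        then $\vec{x}\in\gkkt{c}$ if and only if \ref{R1} holds.
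\end{enumerate}
\end{theorem}

\begin{proof}
\ref{i:general}: Let $\mtx{B}$ have columns $\vec{x}^{V_1},\dots,\vec{x}^{V_k}$.
The definitions read $\vec{x}=\mtx{B}\vec{y}$,
$\mtx{D}=\mtx{B}^\top\mtx{A}\mtx{B}$ and, the classes being disjoint,
$\mtx{\Lambda}^{-1}=\mtx{B}^\top\mtx{B}$. Hence
$g_c(\vec{z})=f_c(\mtx{B}\vec{z})$ for all $\vec{z}\in\bbR^k$, and by the chain
rule
\begin{equation}\label{eq:chain}
  \frac{\partial g_c}{\partial z_\ell}(\vec{y})
  =\frac{1}{|V_\ell|}\sum_{i\in V_\ell}\frac{\partial f_c}{\partial x_i}(\vec{x}).
\end{equation}
Now, $\nabla f_c(\vec{x})=2\mtx{A}\vec{x}+2c\vec{x}$ is constant on
$\supp(\vec{x})$ exactly when it has the same mean on all classes and is constant
on each of them. The first condition is \ref{R1}, by Eq.~\eqref{eq:chain}. The
second is \ref{R2}, because $\vec{x}$ is constant on each class.

\ref{i:equitable}: Every $i\in V_\ell$ has
$(\mtx{A}\vec{x})_i=\sum_m r_{\ell m}\,y_m/|V_m|$, so \ref{R2} holds.
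\end{proof}

The implication from $\vec{x}\in\gkkt{c}$ to \ref{R1} is \cite[Theorem~3]{BTP},
and part~\ref{i:equitable} is \cite[Theorem~4]{BTP}, both with their original
hypotheses. Means over classes already appear in the proof of the former, where
they are expanded entry by entry. What we add is the identity
$g_c(\vec{z})=f_c(\mtx{B}\vec{z})$, which replaces that calculation and serves
both directions at once. Densities between a node and a class never arise, so
their two supporting results \cite[Lemma~2 and Proposition~10]{BTP} are not
needed. Nor is the description of the convex hull in \cite[Proposition~9]{BTP},
since Definition~\ref{def:bary} writes $\vec{y}$ down explicitly.

The conclusion of \cite{BTP} asks for a version of the converse that avoids
equitable partitions, and part~\ref{i:general} provides one. Property~\ref{R2} is
strictly weaker than equitability, even when the classes are the level sets of
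$\vec{x}$. For instance, take the complete bipartite graph with sides $\{1,2\}$
and $\{3,4,5\}$, and let $\vec{x}=\frac1{10}(1,4,1,2,2)^\top$. Then
$\mtx{A}\vec{x}=\frac12\vec{1}$, so \ref{R2} holds and $\vec{x}\in\gkkt{0}$. Yet
$\{\{1,3\},\{2\},\{4,5\}\}$ is not equitable, as node $2$ is adjacent to $3$ and
not to $1$.

On the other hand, \ref{R2} cannot be omitted. In the counterexample of
\cite[Sect.~7]{BTP}, the edges are $\{1,2\}$, $\{1,3\}$, $\{1,4\}$, $\{3,4\}$, the
classes are $\{1,2\}$ and $\{3,4\}$, and $\vec{x}=\frac14\vec{1}$. The vector
$\mtx{A}\vec{x}=\frac14(3,1,2,2)^\top$ has the same mean on the two classes, which
gives \ref{R1}, but it is not constant on the first.

\section{Symmetries of the Support}\label{sec:sym}
For all but finitely many $c$, a generalized KKT point shares the symmetries of
the subgraph that supports it.

\begin{theorem}\label{thm:sym}
Let $\vec{x}\in\gkkt{c}$ have support $S$, and assume that $-c$ is not an
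eigenvalue of $\mtx{A}[S,S]$. Then $x_{\sigma(i)}=x_i$ for every automorphism
$\sigma$ of $G[S]$ and every $i\in S$.
\end{theorem}

\begin{proof}
Let $\mtx{N}=\mtx{A}[S,S]+c\mtx{I}$ and let $\vec{u}$ be the restriction of
$\vec{x}$ to $S$. By Eq.~\eqref{eq:first-order}, $\mtx{N}\vec{u}$ is a multiple of
$\vec{1}$. The permutation matrix $\mtx{\Pi}$ of $\sigma$ commutes with $\mtx{N}$
and fixes $\vec{1}$, so
$\mtx{N}\mtx{\Pi}\vec{u}=\mtx{\Pi}\mtx{N}\vec{u}=\mtx{N}\vec{u}$. Since $\mtx{N}$
is invertible, $\mtx{\Pi}\vec{u}=\vec{u}$.
\end{proof}

This contains \cite[Theorem~2]{BTP}, which is stated for KKT points. The original
proof also rests on the invertibility of $\mtx{N}$, but it first builds a
symmetric point by averaging over a group \cite[Lemma~1]{BTP}.

\section{Generalized Stars}\label{sec:stars}
The main application of the reduction theorem in \cite{BTP} concerns the
following graphs.

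\begin{definition}
Let $H,P\subseteq V$ be disjoint and non-empty. The graph $G[H\cup P]$ is a
\emph{generalized star} with \emph{core} $H$ if each node of $H$ is adjacent to
all other nodes of $H\cup P$, and $G[P]$ is regular and not complete.
\end{definition}

\begin{theorem}\label{thm:star}
Let $G[H\cup P]$ be a generalized star with core $H$, and let $d$ be the degree of
$G[P]$. Then $b=|P|-d>1$. Moreover, if $c\notin[1,b]$ and
$t=(c-1)|P|+(c-b)|H|$, then
\[
  \vec{x}=\frac{(c-1)|P|}{t}\,\vec{x}^P+\frac{(c-b)|H|}{t}\,\vec{x}^H
\]
belongs to $\gkkt{c}$ and has support $H\cup P$.
\end{theorem}

\begin{proof}
As $G[P]$ is not complete, $d\leq|P|-2$ and $b>1$. The numbers $c-1$, $c-b$ and
$t$ are non-zero and have the same sign, so $\vec{x}\in\Delta_n$ and
$\supp(\vec{x})=H\cup P$. Its entries are $(c-1)/t$ on $P$ and $(c-b)/t$ on $H$.

The total weight of the nodes not adjacent to $i$, counting $i$ itself, is
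$1-(\mtx{A}\vec{x})_i$. It equals $x_i$ for $i\in H$ and $bx_i$ for $i\in P$. Thus
$(\mtx{A}\vec{x})_i+cx_i$ is $1+(c-1)x_i$ on $H$ and $1+(c-b)x_i$ on $P$. Both
values are $1+(c-1)(c-b)/t$, and Eq.~\eqref{eq:first-order} applies.
\end{proof}

This is \cite[Theorem~5]{BTP}. It is derived there from the reduction theorem
through a classification for equitable bipartitions. Counting non-neighbors, as in
the passage to the complement graph in \cite[Proposition~3]{BTP}, bypasses both.

\section{Conclusion}
The edge density program is the parametric Motzkin-Straus program restricted to
the points that have a given support and are constant on the classes of a given
partition. Its partial derivatives are therefore class means of the original
ones, and the reduction theorem follows. Equitability serves only to ensure that
nothing is lost by taking these means.

Property~\ref{R2} depends on the point as well as on the partition. A natural next
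step would be to describe, in terms of the graph and the partition alone, when
\ref{R1} implies \ref{R2} for every value of $c$.

\end{document}
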